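# Recovering quantum processes from few product-state Pauli measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed process tomography experiments, each qubit is typically prepared in a Pauli eigenstate and a Pauli observable is measured on the output. Kliesch, Kueng, Eisert and Gross proved recovery guarantees for inputs and observables drawn from 4-designs, and observed numerically that these much simpler settings work as well. We prove that they do.

For a channel on an $n$-dimensional system of qubits, a least squares fit over all channels is exact with $O(n^2\ln^2 n)$ random settings, where the constant is polynomial in the Kraus rank $r$ and in a coherence parameter. This covers every unitary gate. For a typical channel of Kraus rank $r\le n^{0.9}$, $O(rn^2\ln^3 n)$ settings suffice, which is optimal up to logarithms. Without any coherence assumption, one set of $\mathrm{poly}(r/\epsilon)\,n^2\ln^3 n$ settings recovers all channels of Kraus rank $r$ to accuracy $\epsilon$. Exactness and uniformity cannot be had together at this cost: more than $n^{2.26}/32$ settings are then necessary, already for $r=2$.

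## 1 Introduction

A quantum channel on $\mathbb C^n$ has about $n^4$ parameters, whereas a channel of Kraus rank $r$ has $O(rn^2)$. Compressed process tomography aims at a number of measurement settings close to the smaller figure. Kliesch, Kueng, Eisert and Gross [1] reached this goal without ancillas. They showed that $O(rn^2\ln n)$ expectation values
$$y_i=\operatorname{Tr}\big[X_i\,T(|\psi_i\rangle\langle\psi_i|)\big]\tag{1}$$
determine every channel of Kraus rank $r$, if the inputs $\psi_i$ and the eigenbases of the observables $X_i$ are drawn from 4-designs.

Generating such designs takes entangling circuits, which are made of the gates one wants to characterize. Experiments therefore use product inputs and single-qubit readout [3, 4]. Ref. [1] simulates a random version of this scheme, called *Pauli-type measurements*, and finds that it reconstructs unitary gates about as well as Haar-random settings do. Its theorems do not cover this case.

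### 1.1 Motivation of the measurement model

Besides being easy to implement, Pauli-type measurements raise a question of principle. They violate the usual hypotheses of low-rank recovery by factors exponential in the number $L$ of qubits.

First, a product of random Pauli eigenstates has a nonzero expectation value for a Pauli string of weight $w$ only with probability $3^{-w}$. The frame operator of the inputs thus has condition number $3^L$. Second, for a Clifford gate only a fraction $1/n$ of the data is nonzero. This rules out the constant small-ball probability on which the proof in [1] rests.

### 1.2 Our contribution

We show that neither factor has to be paid.

1. Each channel of bounded Kraus rank and bounded coherence is recovered exactly from $O(n^2\ln^2n)$ Pauli-type settings. The reconstruction tolerates noise and model mismatch (Theorems 3 and 5).
2. For typical channels, the scaling $rn^2$ of [1] holds up to logarithms (Theorem 4).
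3. A channel of low Kraus rank is stably determined by its outputs on random product states, with constants independent of $n$ (Theorem 6). This yields uniform approximate recovery of all such channels (Theorem 7).
4. The uniform exact guarantee of [1] is false for Pauli-type measurements, by a power of $n$ (Theorem 8).

Items 1 and 3 hold for any tensor product of 2-designs as input ensemble. The property we use is that such an ensemble has a dual frame of spectral norm one, however badly conditioned it is.

### 1.3 Related work

Flammia, Gross, Liu and Eisert [2] apply Pauli matrix recovery [8, 9] to the Choi matrix. Each of their $\tilde O(rn^2)$ data points is a signed sum over $n$ product inputs. Counted in measurements of the form (1), their scheme uses $\tilde O(rn^3)$. Ref. [3] assumes sparsity in a known basis, and Ref. [7] allows general interactive observables. The fit over all channels was studied in [4, 5].

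A unitary channel is determined by its complete outputs on $n+1$ suitable product states [6]. Together with compressed state tomography, this gives a tailored scheme with $\tilde O(n^2)$ settings for $r=1$. The argument needs pure outputs. It covers neither noisy gates nor independent random settings.

Caro et al. [12] proved that two unitaries which nearly agree on random product states nearly agree on Haar-random states. Favre, Angrisani and Holmes [13] show that this kind of generalization can fail for channels, and restore it for sparse Pauli channels. Theorem 6 treats arbitrary channels of low Kraus rank.

A separate line of work counts channel uses. Optimal or nearly optimal diamond norm rates are known with entangled inputs and entangling measurements [16–18]. Full Pauli basis measurements are analyzed for channels in [15] and for pure states in [19]. These results do not concern recovery from few expectation values.

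Several of our tools have a history. The golfing scheme is due to Gross [8], and its anisotropic version [10] pays for the condition number. Our dual frame is the standard one [15]. Its boundedness was exploited for Pauli channels by Flammia and O'Donnell [14]. The input half of our coherence parameter appears in [18]. The appendix combines matrix exponential updates [22, 23] with Zhang's derivation of covering numbers from mistake bounds [24], to obtain an estimate of the type studied in [25].

### 1.4 Experimental considerations

A Pauli-type setting needs one layer of single-qubit gates on either side of the channel, and no adaptivity. As in [1], we count settings and treat statistical and calibration errors as additive noise. We make no optimality claim about the total number of channel uses.

### 1.5 Notation and terminology

Throughout, $n=2^L$, and $\|\cdot\|_p$ is the Schatten $p$-norm. The letters $C,c$ denote absolute constants, and $\lesssim$ hides such a constant. We write $\psi$ for the projector $|\psi\rangle\langle\psi|$, and $\Pi^\perp=1-\Pi$ for any projector $\Pi$.

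With $|\Omega\rangle=n^{-1/2}\sum_i|ii\rangle$, set $|A\rangle\!\rangle=(A\otimes1)|\Omega\rangle$. Then $\langle\!\langle A|B\rangle\!\rangle=\operatorname{Tr}[A^\dagger B]/n$, and the Pauli strings form an orthonormal basis. The normalized Choi matrix of a linear map $M$ is $\rho(M)=(M\otimes\mathrm{id})(|\Omega\rangle\langle\Omega|)$. It satisfies
$$\operatorname{Tr}[XM(\psi)]=n\operatorname{Tr}[(X\otimes\psi^T)\rho(M)].$$
The map $X\mapsto AXB^\dagger$ has Choi matrix $|A\rangle\!\rangle\langle\!\langle B|$. For a channel $T$, we denote by $\sigma_r(T)$ the sum of all but the $r$ largest eigenvalues of $\rho(T)$.

## 2 Results

### 2.1 Measurement model

**Definition 1 (Product measurement ensemble).** Partition the qubits into blocks. An *input ensemble* $\mathcal E$ is a tensor product of finitely supported complex projective 2-designs, one for each block. Its number of states is $|\mathcal E|$. A *setting* consists of $\psi\sim\mathcal E$ and an independent, uniformly random Pauli string $P\in\{1,\sigma_x,\sigma_y,\sigma_z\}^{\otimes L}$. The ensemble is of *Pauli type* if each block is one qubit, prepared uniformly in the six Pauli eigenstates.

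Given $m$ independent settings, the data from an unknown channel $T_0$ are
$$y=\mathcal A(T_0)+e,\qquad \mathcal A(T)_i=\operatorname{Tr}[P_i\,T(\psi_i)],$$
where $e\in\mathbb R^m$ is arbitrary.

### 2.2 Reconstructions

The *CPT-fit* minimizes $\|\mathcal A(S)-y\|_{\ell_2}$ over all channels $S$. It has no parameters.

Pauli expectation values of a pure state have root mean square $n^{-1/2}$. We therefore call $\eta$ a *noise level* if $\|e\|_{\ell_2}\le\eta\sqrt{m/n}$. A channel $S$ is *consistent* if $\|\mathcal A(S)-y\|_{\ell_2}\le\eta\sqrt{m/n}$, in which case
$$\|\mathcal A(S-T_0)\|_{\ell_2}\le2\eta\sqrt{m/n}.\tag{2}$$

Our guarantees hold for every consistent channel, and hence for the CPT-fit. They also cover the constrained trace norm and diamond norm minimizations of [1], run with residual bound $\eta\sqrt{m/n}$. Indeed, among hermiticity and trace preserving maps, both norms are minimized precisely by the channels.

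### 2.3 Noiseless case

**Definition 2 (Coherence).** Let $\mathcal K$ be a space of operators with orthonormal basis $A_1,\dots,A_r$. Its *coherence* is
$$\nu=\max\Big\{\Big\|\sum_aA_a^\dagger A_a\Big\|_\infty,\ \Big\|\sum_aA_aA_a^\dagger\Big\|_\infty\Big\}.$$
The coherence of a channel is that of the span of its Kraus operators.

This number does not depend on the basis, and $r\le\nu\le n^2$. Every unitary gate has $\nu=1$. A unitary gate followed by Pauli noise with $r$ terms has $\nu=r$. One followed by arbitrary noise on $k$ qubits has $\nu\le4^k$. If the nonzero eigenvalues of $\rho(T)$ are at least $\lambda$, then $\nu\le\|T(1)\|_\infty/\lambda\le r/\lambda$.

**Theorem 3 (Exact recovery).** *Let $T_0$ have Kraus rank $r$ and coherence $\nu$, and let $0<p<1$. If*
$$m\ge C\,r^3\nu^4\,n^2\ln(n)\ln(|\mathcal E|/p),\tag{3}$$
*then, with probability at least $1-p$, the only channel $S$ with $\mathcal A(S)=\mathcal A(T_0)$ is $T_0$.*

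**Theorem 4 (Typical channels).** *Let $n$ be sufficiently large and $r\le n^{0.9}$. Obtain $T_0$ from a Haar-random isometry $\mathbb C^n\to\mathbb C^n\otimes\mathbb C^r$ by tracing out $\mathbb C^r$. For Pauli-type settings with*
$$m\ge C\,r\,n^2\ln^3n,$$
*the conclusion of Theorem 3 holds with probability at least $1-1/n$ over $T_0$ and the settings.*

**Remarks.**

i) For Pauli-type settings, $|\mathcal E|=6^L\le n^3$. Thus $O(n^2\ln^2n)$ settings recover any given unitary gate, such as the Toffoli gate simulated in [1]. Channels of Kraus rank $r$ have $2rn^2-n^2-r^2$ real parameters. Hence this count and the one in Theorem 4 are optimal up to logarithms.

ii) In the generality of Definition 1, some dependence on $\nu$ is necessary. Let $n\geq 4$, and let $\mathcal E$ be a complete set of mutually unbiased bases containing the computational basis. Let $T_0$ have Kraus operators $|1\rangle\langle1|$, $|2\rangle\langle2|$ and the projector onto the remaining basis states, so that $\nu=n$. Obtain $S$ by replacing the first two with $|2\rangle\langle1|$ and $|1\rangle\langle2|$. A random setting distinguishes $S$ from $T_0$ with probability $1/(n^2(n+1))$. This adapts the obstruction to phase retrieval with 2-designs found in [11].

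### 2.4 Stability and robustness

**Theorem 5 (Stable and robust recovery).** *Fix any channel $T_0$ and any $r$-dimensional operator space $\mathcal K$ of coherence $\nu$. Let $\Pi$ project onto $\{|A\rangle\!\rangle:A\in\mathcal K\}$, and set $\sigma=\operatorname{Tr}[\Pi^\perp\rho(T_0)]$. Under (3), with probability at least $1-p$,*
$$\|\rho(S)-\rho(T_0)\|_1\le100\,r\sqrt{\nu(\eta+\sigma)}$$
*for all noise vectors, all corresponding noise levels $\eta$, and all consistent channels $S$.*

Theorem 3 is the case $\eta=\sigma=0$. The reconstruction does not need to know $\mathcal K$.

The next statement is deterministic and assumes no coherence bound. Define the mean output distance
$$D(S)=\mathbb E_{\psi\sim\mathcal E}\|S(\psi)-T_0(\psi)\|_1 .$$

**Theorem 6 (Product inputs determine the channel).** *For all channels $S,T_0$ and all $r\ge1$, with $\theta=\min\{r,\|T_0(1)\|_\infty\}$,*
$$\|\rho(S)-\rho(T_0)\|_1\le10\sqrt{r\theta\,\big(D(S)+\sigma_r(T_0)\big)} .$$

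The exponent $1/2$ is optimal for the ensembles of Definition 1. In Remark ii), the left side is $4/n$ and $D(S)=4/(n(n+1))$.

### 2.5 Uniform recovery

**Theorem 7 (Uniform approximate recovery).** *Let $1\le\theta\le r\le n^2$, $0<\epsilon\le1$ and*
$$m\ge C\,r^3\theta^2\epsilon^{-4}\,n^2\ln^3(n/\epsilon).$$
*With probability at least $1-\mathrm e^{-n}$,*
$$\|\rho(S)-\rho(T_0)\|_1\le\epsilon+C\sqrt{r\theta\,\big(\sqrt r\,\eta+\sigma_r(T_0)\big)}$$
*holds simultaneously for all channels $T_0$ with $\min\{r,\|T_0(1)\|_\infty\}\le\theta$, all noise of level $\eta$, and all consistent $S$.*

The choice $\theta=r$ covers all channels, and $\theta=1$ covers the unital ones.

**Theorem 8 (Limit on uniform recovery).** *Let $L\ge3$ and $1\le k\le L$. Take any $m\le(6/5)^k\,n^2/32$ settings whose inputs are products of Pauli eigenstates, with arbitrary observables. There are two channels $T_\pm$ of Kraus rank $2$ and coherence at most $12$ that produce the same data and satisfy*
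$$\|T_+-T_-\|_\diamond=2,\qquad\|\rho(T_+)-\rho(T_-)\|_1\ge2^{(1-k)/2}.$$

**Remarks.**

i) For $k=L$, the threshold is $n^{2+\log_2(6/5)}/32\ge n^{2.26}/32$. So Theorem 3 cannot be made uniform. Nor can the error in Theorem 7 be measured in diamond norm.

ii) For $n^{-1/2}\le\epsilon<1/2$, uniform accuracy $\epsilon$ requires $m\gtrsim n^2\epsilon^{-0.52}$. A power of $1/\epsilon$ is therefore necessary in Theorem 7.

## 3 Analytical details and proofs

The distance $D(S)$ is a maximum of linear functionals of $S$. We show that one batch of settings bounds any fixed such functional by the data plus half of another such functional. Iterating this one-sided golfing step proves Theorem 5. The main work is to control the sampling error by $D(S)$ itself, which avoids inverting the frame operator.

Section 3.1 collects tools, and Section 3.2 proves the golfing step. Section 3.3 proves the reconstruction theorems, and Section 3.4 the lower bound.

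### 3.1 Preliminaries

For a tuple of operators, let $\|B\|_{\rm row}=\|\sum_aB_aB_a^\dagger\|_\infty^{1/2}$.

**Lemma 9 (Bounded dual frame).** *We have $\mathbb E\psi=1/n$. There are Hermitian operators $O_\psi$ with $\|O_\psi\|_\infty\le1$ such that all linear maps $M,M'$ satisfy*
$$\operatorname{Tr}[\rho(M')\rho(M)]=\mathbb E\operatorname{Tr}[M'(O_\psi)M(\psi)].\tag{4}$$
*In particular,*
$$\langle\!\langle B|\rho(M)|A\rangle\!\rangle=\mathbb E\operatorname{Tr}[AO_\psi B^\dagger M(\psi)],\tag{5}$$
$$\Big|\sum_a\langle\!\langle B_a|\rho(M)|A_a\rangle\!\rangle\Big|\le\|A\|_{\rm row}\|B\|_{\rm row}\,\mathbb E\|M(\psi)\|_1.\tag{6}$$

*Proof.* On a block of dimension $q$, set $O_\psi=((q+1)\psi-1)/q$. Its eigenvalues are $1$ and $-1/q$. The design property reads $\mathbb E\,\psi\otimes\psi=(1+\mathbb F)/(q(q+1))$, where $\mathbb F$ is the flip. It gives $\mathbb E\psi=1/q$ and $\mathbb E\,O_\psi\otimes\psi=\mathbb F/q^2$.

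Taking tensor products over the blocks yields
$$\mathbb E\operatorname{Tr}[O_\psi X\psi Y]=\operatorname{Tr}[X]\operatorname{Tr}[Y]/n^2 .$$
This is (4) for maps of the form $X\mapsto AXB^\dagger$, and linearity gives the general case. Equation (5) is a special case. It implies (6), because $\|\sum_aA_aO_\psi B_a^\dagger\|_\infty\le\|A\|_{\rm row}\|B\|_{\rm row}$. ∎

By (4), the states of $\mathcal E$ span all operators, so $|\mathcal E|\ge n^2$.

A *field* is a family $G=(G_\psi)_{\psi\in\mathcal E}$ of Hermitian operators. It is a *test* if $\|G_\psi\|_\infty\le1$ for all $\psi$. The operator $W(G)=n\,\mathbb E[G_\psi\otimes\psi^T]$ satisfies
$$\operatorname{Tr}[W(G)\rho(M)]=\mathbb E\operatorname{Tr}[G_\psi M(\psi)],\qquad\|W(G)\|_\infty\le\max_\psi\|G_\psi\|_\infty.\tag{7}$$
Maximizing over tests shows, for hermiticity preserving $M$, that
$$\mathbb E\|M(\psi)\|_1\le\|\rho(M)\|_1.\tag{8}$$

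For Hermitian $X$, orthogonality of the Pauli strings gives
$$\mathbb E_P\operatorname{Tr}[PX]\,P=X/n,\qquad\mathbb E_P\operatorname{Tr}[PX]^2=\|X\|_2^2/n.\tag{9}$$
For $X\succeq0$ with $\operatorname{Tr}X\le1$ and a projector $R$, the Cauchy–Schwarz inequality gives the gentle measurement bound
$$\|X-RXR\|_1\le2\sqrt{\operatorname{Tr}[R^\perp X]}.\tag{10}$$

**Lemma 10 (Matrix Bernstein inequality [20, Theorem 1.6]).** *Let $X_i$ be independent $d_1\times d_2$ matrices with $\|X_i\|_\infty\le b$. Suppose that $\sum_i\mathbb EX_iX_i^\dagger$ and $\sum_i\mathbb EX_i^\dagger X_i$ have spectral norm at most $v$. With probability at least $1-(d_1+d_2)\mathrm e^{-x}$,*
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_\infty\le2\big(\sqrt{vx}+bx\big).$$

Now fix $T_0,\mathcal K,\Pi,\sigma$ as in Theorem 5, and an orthonormal basis $A_1,\dots,A_r$ of $\mathcal K$. Let $\mathbf A_\psi$ be the $n\times r$ matrix with columns $A_a|\psi\rangle$, and let $\Pi_\psi$ project onto its range. The operator $W_0=n\,\mathbb E[\Pi_\psi^\perp\otimes\psi^T]$ lies between $0$ and $1$ and annihilates every $|A_a\rangle\!\rangle$. Hence $W_0\preceq\Pi^\perp$, and
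$$\mathbb E\operatorname{Tr}[\Pi_\psi^\perp T_0(\psi)]\le\sigma.\tag{11}$$
For a channel $S$ we abbreviate
$$M=S-T_0,\quad\Delta=\rho(M),\quad\Delta^\perp=\Pi^\perp\Delta\Pi^\perp,\quad t=\operatorname{Tr}[\Pi^\perp\rho(S)].$$
We also set $\ell_G(S)=\operatorname{Tr}[W(G)\Delta]$. The maximum of $\ell_G(S)$ over all tests is $D(S)$.

### 3.2 Our bound on the sampling error

The following proposition is our main technical result.

**Proposition 11 (One golfing step).** *Fix a test $G$ and $x\ge1$. Consider a batch of $k\ge240^2r^3\nu^4n^2x$ of the settings. With probability at least $1-4n^2|\mathcal E|\mathrm e^{-x}$, there is a test $G'$, depending on the settings only through this batch, such that every channel $S$ satisfies*
$$\ell_G(S)\le7\sqrt{rn/k}\;\|\mathcal A(M)\|_{\ell_2}+3\sigma+\tfrac12\ell_{G'}(S).$$

The proof rests on a deterministic inequality. For a Hermitian operator $Z$ on $\mathbb C^n\otimes\mathbb C^n$, define $Z_a$ by $|Z_a\rangle\!\rangle=Z|A_a\rangle\!\rangle$, and set
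$$\Lambda_\varphi(Z)=\sum_aZ_aO_\varphi A_a^\dagger\Pi_\varphi,\qquad\varphi\in\mathcal E.$$

**Lemma 12.** *Every Hermitian $Z$ and every channel $S$ satisfy*
$$|\operatorname{Tr}[Z\Delta]|\le\Big(2\nu\|Z\|_\infty+8\sqrt r\,\nu\max_\varphi\|\Lambda_\varphi(Z)\|_2\Big)\big(D(S)+\sigma\big).$$

*Proof.* Write $D=D(S)$. Since $\operatorname{Tr}\Delta=0$, inequality (6) gives $t=\sigma-\operatorname{Tr}[\Pi\Delta]\le\sigma+\nu D$. Therefore
$$\|\Delta^\perp\|_1\le t+\sigma\le\nu D+2\sigma.\tag{12}$$

Define $|B_a\rangle\!\rangle=(1-\Pi/2)\Delta|A_a\rangle\!\rangle$ and the map $N(X)=\sum_aB_aXA_a^\dagger$. Then
$$\Delta=\rho(N)+\rho(N)^\dagger+\Delta^\perp,\qquad N(\psi)=\mathbf B_\psi\mathbf A_\psi^\dagger=N(\psi)\Pi_\psi,$$
where $\mathbf B_\psi$ has columns $B_a|\psi\rangle$. By (5),
$$\operatorname{Tr}[Z\rho(N)]=\sum_a\langle\!\langle Z_a|\rho(N)|A_a\rangle\!\rangle=\mathbb E\operatorname{Tr}[\Lambda_\psi(Z)^\dagger N(\psi)].$$
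In view of (12), it remains to prove
$$\mathbb E\|N(\psi)\|_2\le4\sqrt r\,\nu\,(D+\sigma).\tag{13}$$

The outputs contain only the Hermitian part of $N(\psi)$, so we must rule out cancellations. The identity
$$\|N(\psi)+N(\psi)^\dagger\|_2^2=2\|N(\psi)\|_2^2+2\operatorname{Re}\operatorname{Tr}\big[(\mathbf A_\psi^\dagger\mathbf B_\psi)^2\big]$$
implies
$$\|N(\psi)\|_2\le\|N(\psi)+N(\psi)^\dagger\|_2+\|\mathbf A_\psi^\dagger\mathbf B_\psi\|_2.\tag{14}$$
By (8) and (12), the first term on the right has mean at most $D+\nu D+2\sigma$.

For the second term, let $s(\psi)$ be the $r\times r$ matrix $\mathbf A_\psi^\dagger\mathbf B_\psi$ divided by its Frobenius norm, or zero if that norm vanishes. Put $F_b=n\,\mathbb E\sum_as_{ab}(\psi)A_a\psi$. Then
$$\mathbb E\|\mathbf A_\psi^\dagger\mathbf B_\psi\|_2=\sum_b\langle\!\langle F_b|B_b\rangle\!\rangle=\sum_b\langle\!\langle F_b|(1-\Pi/2)\Delta|A_b\rangle\!\rangle.\tag{15}$$

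Take vectors $u$ and $x_1,\dots,x_r$ with $\sum_b\|x_b\|^2=1$. Since $\|s(\psi)\|_\infty\le1$ and $\mathbb E\psi=1/n$,
$$\Big|\sum_b\langle u|F_b|x_b\rangle\Big|^2\le\Big(n\,\mathbb E\sum_a|\langle u|A_a|\psi\rangle|^2\Big)\Big(n\,\mathbb E\sum_b|\langle\psi|x_b\rangle|^2\Big)=\langle u|\sum_aA_aA_a^\dagger|u\rangle .$$
Thus $\sum_bF_bF_b^\dagger\preceq\sum_aA_aA_a^\dagger$. In particular, $\|F\|_{\rm row}\le\sqrt\nu$ and $\sum_b\langle\!\langle F_b|F_b\rangle\!\rangle\le r$.

The projection of $F_b$ onto $\mathcal K$ is therefore $\sum_a\gamma_{ab}A_a$ with $\|\gamma\|_\infty\le\|\gamma\|_2\le\sqrt r$. The tuple of these projections has row norm at most $\sqrt{r\nu}$. By (6), the quantity (15) is at most $\frac32\sqrt r\,\nu D$. Inserting both bounds into (14) gives (13). ∎

*Proof of Proposition 11.* We first replace $G$ by the low-rank field
$$\tilde G_\psi=(G_\psi-1)\Pi_\psi+\Pi_\psi G_\psi\Pi_\psi^\perp,\qquad\|\tilde G_\psi\|_2\le3\sqrt r,\quad\|\tilde G_\psi\|_1\le3r .$$
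We have $G_\psi-\tilde G_\psi=1-\Pi_\psi^\perp(1-G_\psi)\Pi_\psi^\perp$. Using $\operatorname{Tr}M(\psi)=0$, $S(\psi)\succeq0$ and (11), we obtain
$$\ell_G(S)\le\ell_{\tilde G}(S)+2\sigma.\tag{16}$$

For a setting of the batch, let $g_i=\operatorname{Tr}[P_i\tilde G_{\psi_i}]$. Then $|g_i|\le3r$ and $\mathbb E[g_i^2\,|\,\psi_i]\le9r/n$. By (9), the operator
$$Z=W(\tilde G)-\frac{n^2}k\sum_ig_i\,P_i\otimes\psi_i^T$$
has mean zero. Moreover,
$$\ell_{\tilde G}(S)=\frac nk\sum_ig_i\,\mathcal A(M)_i+\operatorname{Tr}[Z\Delta].\tag{17}$$
Put $u=n^2x/k\le1/r$. We apply Lemma 10 three times.

(a) For $Z$, we may take $b=3rn^2/k$ and $v=9rn^2/k$, since $\mathbb E[g_i^2\psi_i]\preceq9r/n^2$. Hence $\|Z\|_\infty\le12\sqrt{ru}$.

(b) For each $\varphi$, we have $\Lambda_\varphi(P\otimes\psi^T)=P\sum_aA_a|\psi\rangle\langle\psi|O_\varphi A_a^\dagger\Pi_\varphi$. Since $\|\mathbf A_\psi\|_\infty^2\le\nu$,
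$$\|\Lambda_\varphi(P\otimes\psi^T)\|_2^2\le\nu\sum_a\big\|\Pi_\varphi A_aO_\varphi|\psi\rangle\big\|^2 .$$
The right side does not depend on $P$. It is at most $\nu^2$, and its mean over $\psi$ is at most
$$\frac\nu n\operatorname{Tr}\Big[\Pi_\varphi\sum_aA_aA_a^\dagger\Big]\le\frac{r\nu^2}n.$$
Regard $\Lambda_\varphi(Z)$ as an $n^2\times1$ matrix, and take $b=3r\nu n^2/k$ and $v=9r^2\nu^2n^2/k$. This gives $\|\Lambda_\varphi(Z)\|_2\le12r\nu\sqrt u$.

(c) For the scalars $g_i^2$, take $b=9r^2$ and $v=81r^3k/n$. Since $rx\le k/n$, we get $\sum_ig_i^2\le45rk/n$.

All these bounds hold except with probability $(2n^2+(n^2+1)|\mathcal E|+2)\mathrm e^{-x}\le4n^2|\mathcal E|\mathrm e^{-x}$.

By (c), the first term of (17) is at most $7\sqrt{rn/k}\,\|\mathcal A(M)\|_{\ell_2}$. By (a), (b) and Lemma 12, every channel $S$ satisfies
$$\operatorname{Tr}[Z\Delta]\le120\,r^{3/2}\nu^2\sqrt u\,(D(S)+\sigma)\le\tfrac12(D(S)+\sigma).$$
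This says that
$$\max_S\ \min_{G'\text{ test}}\Big(\operatorname{Tr}[Z\Delta]-\tfrac12\ell_{G'}(S)\Big)\le\frac\sigma2 .$$
The expression is affine in each argument, and both domains are compact and convex. By the minimax theorem, one test $G'$ achieves this bound for all $S$. Combining it with (16) and (17) finishes the proof. ∎

### 3.3 Proofs of the reconstruction theorems

#### 3.3.1 A fixed channel

*Proof of Theorems 3 and 5.* Let $J=5L+4$. Take disjoint batches of sizes $k_j=\lceil\frac m4\max\{1/J,2^{-j}\}\rceil$ for $1\le j\le J$. Their total size is at most $m/2+J\le m$.

Starting from a fixed test $G$, apply Proposition 11 to the batches in turn. This is legitimate because each test depends only on earlier batches. If all steps succeed, then by (2) every consistent $S$ satisfies
$$\begin{aligned}\ell_G(S)&\le\sum_{j=1}^J2^{1-j}\Big(14\eta\sqrt{rm/k_j}+3\sigma\Big)+2^{-J}D(S)\\&\le136\sqrt r\,\eta+6\sigma+2^{-J}D(S)=:\zeta .\end{aligned}$$

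We use this for the tests
$$-\frac1\nu\sum_aA_aO_\psi A_a^\dagger\qquad\text{and}\qquad\frac1{2\nu}\big(\omega A_aO_\psi B^\dagger+\bar\omega BO_\psi A_a^\dagger\big).$$
Here $\omega\in\{\pm1,\pm\mathrm i\}$, and $B$ is a Pauli string or one of $A_1,\dots,A_r$. There are at most $9n^4$ such tests.

Choose $x=\ln(36n^6J|\mathcal E|/p)\lesssim\ln(|\mathcal E|/p)$. Condition (3) makes every batch large enough. A union bound and (5) show that, with probability at least $1-p$,
$$t-\sigma\le\nu\zeta,\qquad|\langle\!\langle B|\Delta|A_a\rangle\!\rangle|\le2\nu\zeta\tag{18}$$
for all these $a,B$ and all consistent $S$. In particular, $t+\sigma\le2\nu\zeta$.

The Pauli strings in (18) give $\|\Delta\Pi\|_2\le2\sqrt r\,n\nu\zeta$. Together with (8), this yields the crude bound
$$D(S)\le\|\Delta\|_1\le2\|\Delta\Pi\|_1+\|\Delta^\perp\|_1\le6rn\nu\zeta\le6n^5\zeta .$$
Hence $2^{-J}D(S)\le\zeta/2$, and so $\zeta\le272\sqrt r\,\eta+12\sigma$.

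The choices $B=A_b$ in (18) give $\|\Pi\Delta\Pi\|_1\le2r^{3/2}\nu\zeta$. This norm is also at most $2$, and thus at most the geometric mean of the two bounds. By (10),
$$\|\Delta\|_1\le\|\Pi\Delta\Pi\|_1+2\sqrt t+2\sqrt\sigma\le6\sqrt{r^{3/2}\nu\zeta}\le100\,r\sqrt{\nu(\eta+\sigma)} .\qquad∎$$

#### 3.3.2 Typical channels

For a random channel, the product inputs turn out to be well conditioned on the tangent space. A more conventional golfing scheme then applies.

*Proof of Theorem 4.* Let $K_1,\dots,K_r$ be the $n\times n$ blocks of the isometry, multiplied by $\sqrt r$. Let $\mathcal K$ be their span, so that $\sigma=0$. Put $\Gamma(\psi)_{ab}=\langle\psi|K_a^\dagger K_b|\psi\rangle$. Constants are chosen so that the failure probabilities below sum to at most $1/n$.

*Step 1: random matrix estimates.* We use two standard facts [21].

- The singular values of a $d_1\times d_2$ complex Gaussian matrix with $d_1\ge d_2$ lie within $C(\sqrt{d_2}+\sqrt x)$ of $\sqrt{d_1}$, except with probability $2\mathrm e^{-x}$.
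- A function on $\mathrm U(n)$ that is $1$-Lipschitz in Frobenius norm lies within $C\sqrt{x/n}$ of its mean, with the same exceptional probability.

The isometry is the polar part of an $rn\times n$ Gaussian matrix. For fixed $\psi$, the columns $K_a|\psi\rangle$ form a normalized Gaussian matrix, and $\Pi_\psi$ is a Haar-random projector of rank $r$. The function $U\mapsto\operatorname{Tr}[PU\Pi_\psi U^\dagger]$ is $2\sqrt r$-Lipschitz. A union bound therefore gives, for all $a$, all $\psi\in\mathcal E$ and all $P\ne1$,
$$\|K_a\|_\infty\le C,\qquad\|\Gamma(\psi)-1\|_\infty\le n^{-1/25},\qquad|\operatorname{Tr}[P\Pi_\psi]|\lesssim\sqrt{r\ln(n)/n}.\tag{19}$$
For bounded $r$, the first estimate is simply $\|K_a\|_\infty\le\sqrt r$. The Gram matrix of the $K_a$ is $\mathbb E\Gamma(\psi)$, so all $r$ singular values of each $\mathbf A_\psi$ lie in $[1/2,2]$.

*Step 2: a spectral gap.* We claim that
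$$W_0\succeq\Pi^\perp/2.\tag{20}$$
Let $B$ be orthogonal to $\mathcal K$ with $\langle\!\langle B|B\rangle\!\rangle=1$. Expanding in Pauli strings $Q$, of weight $|Q|$, gives
$$\mathbb E\sum_a|\langle\psi|K_a^\dagger B|\psi\rangle|^2=\sum_a\sum_{Q\ne1}3^{-|Q|}\,|\langle\!\langle K_aQ|B\rangle\!\rangle|^2.\tag{21}$$
Split the sum at $w=\lceil\log_3(C'\ln n)\rceil$, where $C'$ is a large constant.

There are at most $(3L+1)^w=n^{o(1)}$ strings of weight at most $w$. Consider the Gram matrix of the corresponding operators $K_aQ$. Its $(Q,Q')$ block is $n^{-1}\sum_\psi\lambda_\psi\Gamma(\psi)$, where $Q'Q=\sum_\psi\lambda_\psi\psi$ is a decomposition in a product eigenbasis from $\mathcal E$. By (19), this block is within $n^{-1/25}$ of $\delta_{QQ'}1$. These strings thus contribute at most $1/3+o(1)$ to (21).

The remaining strings contribute at most $\|\sum_aY_a\|_\infty$, where
$$Y_a=\sum_{|Q|>w}3^{-|Q|}|K_aQ\rangle\!\rangle\langle\!\langle K_aQ|.$$
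Replacing each $K_a$ by $U_aK_a$, with independent Haar unitaries, does not change the law of the isometry. Condition on the original blocks, with $\|K_a\|_\infty\le C$. The $Y_a$ are then independent and positive, with $\|Y_a\|_\infty\lesssim3^{-w}$. Since $\sum_Q3^{-|Q|}=n$, they also satisfy $\|\mathbb EY_a\|_\infty\lesssim1/n$. Lemma 10 gives $\|\sum_aY_a\|_\infty\lesssim r/n+3^{-w}\ln n$, so this norm is at most $1/10$ for large $C'$.

Thus (21) is at most $0.45$. By (19), $\mathbb E\|\Pi_\psi B|\psi\rangle\|^2\le1/2$, which proves (20).

*Step 3: the tangent space.* Let $\mathcal T$ consist of the Hermitian $Y$ with $\Pi^\perp Y\Pi^\perp=0$. Let $M_Y$ be the map with Choi matrix $Y$. For $Y\in\mathcal T$,
$$M_Y(\psi)=\mathbf A_\psi\gamma\mathbf A_\psi^\dagger+\mathbf B_\psi\mathbf A_\psi^\dagger+\mathbf A_\psi\mathbf B_\psi^\dagger,$$
where $\gamma$ is the matrix of $\Pi Y\Pi$ and $|B_a\rangle\!\rangle=\Pi^\perp Y|A_a\rangle\!\rangle$. Multiplying by $\Pi_\psi^\perp$ from the left and using (20) gives
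$$\sum_a\langle\!\langle B_a|B_a\rangle\!\rangle\le8\,\mathbb E\|M_Y(\psi)\|_2^2.$$
The triangle inequality then gives $\|\gamma\|_2^2\lesssim\mathbb E\|M_Y(\psi)\|_2^2$.

For a setting $z=(\psi,P)$, put $f_Y(z)=\operatorname{Tr}[PM_Y(\psi)]$. Let $\mathcal V=\{f_Y:Y\in\mathcal T\}$, with norm $\|f\|^2=\mathbb Ef^2$. We have $\|M_Y(\varphi)\|_2\lesssim\sqrt n\|Y\|_2$, and $M_Y(\varphi)$ has rank at most $2r$. With (9), it follows that
$$\|Y\|_2\lesssim\sqrt n\,\|f_Y\|,\qquad\|M_Y(\varphi)\|_2\lesssim n\|f_Y\|,\qquad|f_Y(z)|\lesssim\sqrt r\,n\|f_Y\|.\tag{22}$$
Let $h_z\in\mathcal V$ represent evaluation at $z$, so that $\|h_z\|^2\lesssim rn^2$. The operators $h_{z_i}\otimes h_{z_i}$ on $\mathcal V$ have mean $1$. Lemma 10 therefore gives $\|f\|^2\le\frac2m\sum_if(z_i)^2$ for all $f\in\mathcal V$.

Now suppose $\mathcal A(S)=\mathcal A(T_0)$, and take $Y=\Delta-\Delta^\perp$. Here $\Delta^\perp$ is positive with trace $t$, so $|f_Y(z_i)|=|f_{\Delta^\perp}(z_i)|\le nt$. By (22),
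$$\|\Delta\|_1\le\sqrt{2r}\,\|Y\|_2+t\lesssim n^2t.\tag{23}$$

*Step 4: golfing.* A real function $g$ of the setting defines the field $G(g)_\psi=n^{-1}\sum_Pg(\psi,P)P$. Write $W(g)$ for $W(G(g))$. Then $\operatorname{Tr}[W(g)Y]=n\,\mathbb E[gf_Y]$. Given a batch of $k$ settings, define
$$Z=W(g)-\frac{n^2}k\sum_ig(z_i)P_i\otimes\psi_i^T,\qquad g'=\mathbb E_z[g(z)h_z]-\frac1k\sum_ig(z_i)h_{z_i}.$$
By construction, $Z-W(g')$ is orthogonal to $\mathcal T$. Since $\mathcal A(M)=0$, it follows that
$$\operatorname{Tr}[W(g)\Delta]=\operatorname{Tr}[Z\Delta]\le\operatorname{Tr}[W(g')\Delta]+\big(\|Z\|_\infty+\|W(g')\|_\infty\big)t.\tag{24}$$

Let $x=C\ln n$ and $u=rn^2x/k\le1$. If $\max|g|\le1$, Lemma 10 applies with the following parameters, up to constants.

| Quantity | $b$ | $v$ | Resulting bound |
|---|---|---|---|
| $g'(z)$ | $rn^2/k$ | $rn^2/k$ | $\sqrt u$ |
| $Z$ | $n^2/k$ | $n^3/k$ | $\sqrt{un/r}$ |
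| $G(g')_\varphi$ | $\sqrt r\,n^2/k$ | $n^3/k$ | $\sqrt{un/r}$ |

For the last variance, note that $\mathbb E_z\lambda(h_z)^2=\|\lambda\|^2$ for every real linear functional $\lambda$ on $\mathcal V$. By (22), each entry of $G(h_z)_\varphi$, in any orthonormal basis, therefore has second moment $O(n^2)$. Summing over a row gives $\|\mathbb E_zG(h_z)_\varphi^2\|_\infty\lesssim n^3$. A union bound covers all $z$ and $\varphi$.

Start with $g_0(\psi,P)=-\operatorname{Tr}[P\Pi_\psi]$ for $P\ne1$, and $g_0(\psi,1)=0$. Its field differs from $\Pi_\psi^\perp$ by a multiple of the identity. Hence $\operatorname{Tr}[W(g_0)\Delta]\ge t/2$ by (20).

Iterate (24) over $4L$ independent batches with $u\le c/\ln n$. This takes $O(rn^2\ln^3n)$ settings. Each step at least halves $\max|g|$. By (19) and (7), the coefficients of $t$ sum to at most $1/4$ if $c$ is small. The final function has $\|W(g)\|_\infty\le\sqrt n\max|g|\lesssim n^{-3}$. With (23), we obtain
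$$t/2\le t/4+Ct/n .$$
For large $n$ this forces $t=0$, and then $\Delta=0$ by (23). ∎

#### 3.3.3 From product inputs to the Choi matrix

*Proof of Theorem 6.* Put $\delta=D(S)+\sigma_r(T_0)$. We may assume $\delta\le1$. Let $T$ be the completely positive map obtained by keeping the $r$ largest eigenvalues of $\rho(T_0)$. It has at most $r$ Kraus operators, all contractions, and $T(1)\preceq T_0(1)$. Hence $\|T(1)\|_\infty\le\theta$. The map $M'=S-T$ satisfies $\mathbb E\|M'(\psi)\|_1\le\delta$.

Let $H=S(1)+T(1)$, and let $R$ be its spectral projector for the eigenvalues at most $4\theta$. Then $\operatorname{Tr}[R^\perp T(1)]\le\theta\operatorname{Tr}R^\perp\le\operatorname{Tr}[R^\perp H]/4$. Consequently,
$$\frac1n\operatorname{Tr}[R^\perp H]\le\frac2n\operatorname{Tr}[R^\perp M'(1)]=2\,\mathbb E\operatorname{Tr}[R^\perp M'(\psi)]\le2\delta .$$
Let $X=(R\otimes1)\rho(M')(R\otimes1)$. Applying (10) to $\rho(S)$ and to $\rho(T)$ gives $\|\rho(M')-X\|_1\le4\sqrt\delta$.

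Positivity of $S$ and $T$ gives $-H\preceq M'(O_\psi)\preceq H$. By (4),
$$\|X\|_2^2=\mathbb E\operatorname{Tr}[RM'(O_\psi)R\,M'(\psi)]\le4\theta\delta .$$
The operator $X$ has at most $r$ negative eigenvalues, and $\operatorname{Tr}X\le\delta$. Thus $\|X\|_1\le\delta+2\sqrt r\|X\|_2$. Altogether,
$$\|\rho(S)-\rho(T_0)\|_1\le\sigma_r(T_0)+4\sqrt\delta+\delta+4\sqrt{r\theta\delta}\le10\sqrt{r\theta\delta}.\qquad∎$$

#### 3.3.4 Uniform recovery

The following estimate is proved in the appendix. It does not use the design property.

**Proposition 13.** *Let $m\ge2$. With probability at least $1-\mathrm e^{-n}$, all channels $S,T$ satisfy*
$$\mathbb E\|S(\psi)-T(\psi)\|_2^2\lesssim\frac nm\Big(\|\mathcal A(S-T)\|_{\ell_2}^2+n\ln n\,\ln^2m\Big).$$

*Proof of Theorem 7.* With $T$ as in the previous proof, $-M(\psi)\preceq T(\psi)+(T_0-T)(\psi)$. The first summand has rank at most $r$. The second is positive, with mean trace $\sigma_r(T_0)$.

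By Weyl's inequalities, the positive eigenvalues of $-M(\psi)$ beyond the $r$ largest sum to at most $\operatorname{Tr}[(T_0-T)(\psi)]$. Since $M(\psi)$ is traceless, Proposition 13 and (2) give
$$D(S)\le2\sqrt r\,\mathbb E\|M(\psi)\|_2+2\sigma_r(T_0)\lesssim\sqrt{\frac{rn^2\ln n\,\ln^2m}m}+\sqrt r\,\eta+\sigma_r(T_0).$$
The hypothesis on $m$ makes the first term at most $c\,\epsilon^2/(r\theta)$. Theorem 6 now gives the claim. ∎

### 3.4 Proof of the lower bound

*Proof of Theorem 8.* Let $\chi$ be a random product of Pauli eigenstates on the first $k$ qubits, and set $R=\chi\otimes1$. Each input satisfies $R|\psi_i\rangle\ne0$ with probability $(5/6)^k$. Fix $\chi$ such that this happens for at most $n^2/32$ settings.

Choose orthogonal subspaces $V_1,V_2\subset\ker R$ of dimension $n/4$. Consider the contractions $B:V_1\to V_2$, extended by zero, that satisfy
$$\operatorname{Re}\langle\psi_i|RX_iB|\psi_i\rangle=0\qquad\text{for all }i,\tag{25}$$
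where the $X_i$ are the observables. They form a nonempty compact convex set, and at most $n^2/32$ of the equations are nontrivial. Let $B$ be an extreme point.

Suppose that $s$ of its $n/4$ singular values are below $1$. Small perturbations in the corresponding $s\times s$ block remain contractions, so extremality forces $2s^2\le n^2/32$. Hence at least $n/8$ singular values equal $1$.

Let $T_\pm$ have the Kraus operators $R\pm B$ and $K=(1-R-B^\dagger B)^{1/2}$. These maps are channels, because $RB=BR=0$. Their difference is
$$T_+(\psi)-T_-(\psi)=2(B\psi R+R\psi B^\dagger),$$
so they produce the same data by (25). The two Kraus operators are mutually orthogonal contractions, with normalized squared norms at least $1/8$ and $1/4$. Thus $\nu\le12$.

Since $|R\rangle\!\rangle$ and $|B\rangle\!\rangle$ are orthogonal,
$$\|\rho(T_+)-\rho(T_-)\|_1=4\sqrt{\langle\!\langle R|R\rangle\!\rangle\langle\!\langle B|B\rangle\!\rangle}\ge2^{(1-k)/2}.$$
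Finally, take unit vectors $u$ in the range of $R$ and $v\in V_1$ with $\|Bv\|=1$. The input $(u+v)/\sqrt2$ is mapped to the orthogonal pure states $(u\pm Bv)/\sqrt2$. ∎

## 4 Conclusion and outlook

### 4.1 Conclusion

Product inputs and Pauli observables suffice for compressed process tomography at the optimal scaling in the dimension, up to logarithms. The reconstruction is the same parameter-free fit as in [1]. Entangled inputs do have an advantage: with 4-designs, $O(rn^2\ln n)$ settings recover all channels of Kraus rank $r$ exactly and at once, which is impossible with products of Pauli eigenstates.

### 4.2 Outlook

**Rank and coherence.** We do not expect the powers of $r$ and $\nu$ in Theorems 3 and 7 to be optimal. It remains open whether $\tilde O(rn^2)$ Pauli-type settings recover every fixed channel of Kraus rank $r$, regardless of its coherence.

**Uniform recovery.** The exponent of $1/\epsilon$ lies between $0.52$ and $4$. We do not know whether the threshold in Theorem 8 is sharp for exact recovery.

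**Noise.** Our error bounds grow with the square root of the noise level, whereas those of [1] are linear. It would be useful to know for which channels product inputs admit a linear bound.

## Appendix: Proof of Proposition 13

**Lemma 14.** *Fix $N$ settings and $0<\gamma\le1$, and put $K=16n\ln(n)/\gamma^2$. There is a set of at most $(3N+1)^K$ vectors in $\mathbb R^N$ that approximates the data vector of every channel within $\gamma$ in each coordinate.*

*Proof.* For a channel $T$ and a Hermitian $H$ on $\mathbb C^n\otimes\mathbb C^n$, let
$$\Phi(H)=\operatorname{Tr}\mathrm e^H-n\operatorname{Tr}[\rho(T)H].$$
If $\lambda$ is the top eigenvalue of $H$, then $\Phi(H)\ge\mathrm e^\lambda-n\lambda\ge n-n\ln n$. Start at $H=-\ln(n)1$, where $\Phi=n+n\ln n$.

Put $s=\gamma/4$ and $w_i=\operatorname{Tr}[\mathrm e^H(1\otimes\psi_i^T)]$. We update $H\mapsto H+sF$ with $F\in\{-1\otimes\psi_i^T,\ \pm P_i\otimes\psi_i^T\}$. The Golden–Thompson inequality and $\mathrm e^{sF}\preceq1+sF+s^2F^2$ give
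$$\Phi(H+sF)-\Phi(H)\le s\operatorname{Tr}[(\mathrm e^H-n\rho(T))F]+s^2w_i .$$

If some $w_i>2$, choose $F=-1\otimes\psi_i^T$. The change is at most $-s(w_i-1)+s^2w_i\le-s/2\le-\gamma^2/8$.

Otherwise, suppose that some $\operatorname{Tr}[\mathrm e^H(P_i\otimes\psi_i^T)]$ differs from $\operatorname{Tr}[P_iT(\psi_i)]$ by more than $\gamma$. With the appropriate sign in $F=\pm P_i\otimes\psi_i^T$, the change is at most $-s\gamma+2s^2=-\gamma^2/8$.

The procedure thus stops after at most $K$ steps, with a valid approximation. That approximation is determined by the sequence of updates, and each update has at most $3N$ possible values. ∎

*Proof of Proposition 13.* Consider the functions $f(\psi,P)=\operatorname{Tr}[P(S-T)(\psi)]$, which take values in $[-2,2]$. Let $N_f(\gamma)$ count the sampled settings with $|f|>\gamma$. We claim that, for $b\ge1$, all these functions satisfy
$$m\,\mathbb P[\,|f|>5\gamma\,]\le8N_f(\gamma)+8b,\tag{26}$$
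except with probability $2(6m+1)^{2K}\mathrm e^{-b/2}$.

Suppose some $f$ violates (26), and draw an independent second sample of size $m$. By Chebyshev's inequality, with probability at least $1/2$ it contains more than $4N_f(\gamma)+4b$ settings with $|f|>5\gamma$.

Condition on the $m$ unordered pairs formed by the two samples. By Lemma 14, $f$ is within $2\gamma$ of one of $(6m+1)^{2K}$ fixed vectors $h$ on these $2m$ settings. Let $a$ and $a'$ count the settings with $|h|>3\gamma$ in the first and second sample. Then $a'>4a+4b$. This implies $q:=a+a'>4b$ and $a'-a>3q/5$.

For fixed $h$, the number $q$ is fixed, and $a'-a$ is a sum of at most $q$ independent signs. By Hoeffding's inequality, the event has probability at most $\mathrm e^{-9q/50}\le\mathrm e^{-b/2}$. A union bound over $h$ proves the claim.

Apply (26) with $\gamma_j=2^{-j}$ for $1\le j\le\lceil\log_2m\rceil$, and
$$b_j=64\,\gamma_j^{-2}n\ln(n)\ln(6m+1)+2(n+j+1).$$
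The failure probabilities sum to less than $\mathrm e^{-n}$. Pointwise, we have
$$f^2\le\frac{25}{m^2}+100\sum_j\gamma_j^2\,\mathbf 1[|f|>5\gamma_j],\qquad\sum_j\gamma_j^2\,\mathbf 1[|f|>\gamma_j]\le\frac43f^2 .$$
Hence $m\,\mathbb Ef^2\lesssim\|\mathcal A(S-T)\|_{\ell_2}^2+n\ln n\ln^2m$. Equation (9) completes the proof. ∎
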